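# Renormalized Normalized Maximum Likelihood Orients All But O(m) Arcs of Isotropic Gaussian Networks with Random Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard scoring metrics for Gaussian networks cannot distinguish Markov equivalent graphs. The renormalized normalized maximum likelihood (RNML) metric of Alipourfard and Gao does distinguish them, and we prove that its preference is causally informative for two random models.

Take any directed acyclic graph with $m$ nodes, arc set $E$ and in-degrees below $\kappa$. Suppose that its mechanisms are isotropic, and that their $R^2$ values are independent with bounded densities. From $n\ge2\kappa$ observations in unknown units, the RNML minimizer within the true equivalence class reverses $O(m+\kappa|E|/n)$ arcs in expectation. As $n\to\infty$, the minimizer over all graphs has expected structural Hamming distance $O(m)$ from the generating graph. On disjoint unions of cliques no method improves on the order $m$, while score equivalent metrics reverse half of the arcs.

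We also treat independent symmetric weights of small total strength and node-dependent variance, under regularity conditions met by Gaussian and uniform weights. On graphs of degree at most $d$, where $d\ge\ln m$, the large-sample error is $O(m\sqrt d\,\ln^{3/2}d)$.

## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) and one conditional distribution for each node. When the network is read causally, the direction of an arc matters as much as its presence.

Score based learning selects the DAG that optimizes a metric. For Gaussian networks, the AIC, BIC and BGe metrics are *score equivalent*, that is, constant on each Markov equivalence class (Chickering 1995; Geiger and Heckerman 2002). A class can leave every direction open. For example, all complete DAGs are equivalent.

Alipourfard and Gao (2018) carried the RNML code of Rissanen (2000) over to Gaussian networks and obtained a decomposable metric with no hyperparameters. It had the smallest structural Hamming distance (SHD) in their simulations, and they proposed SHD as a test of whether a metric finds the causal structure. Their consistency theorem, however, compares only graphs that share an ordering, so it says nothing about directions. RNML is not score equivalent. Whether its choice among equivalent graphs has any meaning was left open.

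Directions in Gaussian networks are identifiable under conditions on the noise variances, such as equality (Peters and Bühlmann 2014; Loh and Bühlmann 2014; Chen, Drton and Wang 2019). These conditions depend on the units of measurement. For standardized data, Reisach et al. (2023) observed that $R^2$ often grows along the causal order. Ormaniec et al. (2025) proved partial identifiability for standardized forests with equal noise variances and weights larger than one in absolute value.

The idea that a randomly oriented mechanism reveals its direction is due to Janzing, Hoyer and Schölkopf (2010), who treat two given vectors of variables. Bayesian scores can also prefer one of two equivalent graphs (Dhir, Power and van der Wilk 2024). For two Gaussian variables, however, the posterior odds converge to a value determined by the prior (Lungu et al. 2026). We know of no published guarantee that a decomposable, hyperparameter-free metric orients the reversible arcs of general Gaussian networks observed in unknown units.

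In this paper we prove such guarantees for RNML, without modifying it.

- For isotropic mechanisms whose strengths are independent with bounded densities, RNML makes $O(m+\kappa|E|/n)$ expected errors within the true class. This holds for **every DAG** and all $n\ge2\kappa$ (Theorem 1). The fraction of wrong arcs is $O(m/|E|+\kappa/n)$, so the sample size need not grow with the number of variables.
- In the same model, with the class unknown, the expected SHD is $O(m)$ as $n\to\infty$ (Corollary 1). This order is optimal in the worst case over graphs (Theorem 2).
- Isotropy is not essential. Theorem 3 gives a weaker bound for regular, symmetric, independent weights of small total strength and node-dependent variance.

Under isotropy, the typical correlation along an arc is set by the head of the arc. Reversing many arcs forces correlations of different typical sizes to share a head, and RNML charges a constant number of nats for each such conflict. Turning a test into a bound on code lengths is in the tradition of Barron and Cover (1991). The linear error rate is analogous to that of noisy sorting (Braverman and Mossel 2008).

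Section 2 defines the model, and Section 3 interprets RNML as a density on a product of spheres. Section 4 studies reversed arcs and cliques. Sections 5 and 6 give the finite sample and asymptotic results. Section 7 treats independent weights.

## 2 Gaussian Networks

Let $G$ be a DAG on $\{1,\dots,m\}$ with arc set $E$. As in Alipourfard and Gao, every parent set $\pi_j$ also contains the constant $x_0=1$, which we do not count as a node. Put $k_j=|\pi_j|\ge1$ and $\kappa=\max_jk_j$. The words "before", "after" and "last" refer to a fixed topological order of $G$. Quantities belonging to another DAG $H$ carry a superscript $H$.

We write $H\sim G$ if the two graphs are Markov equivalent, that is, have the same skeleton and v-structures. In that case $\mathrm{SHD}(G,H)$ is the number of reversed arcs. Equivalent DAGs are connected by covered arc reversals (Chickering 1995). They therefore have the same multiset $\{k_j\}$ and the same product of residual variances, in a sample or in a population.

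We regard variables as vectors in $L^2$, with $\xi_0=1$. Let $\zeta_1,\dots,\zeta_m$ be independent standard normal noises.

**Definition.** An *isotropic network on $G$ with density bound $A$* is drawn as follows. The strengths $\rho_j\in(0,1)$ are independent, each with a density at most $A$. In topological order, draw $u_j^*$ uniformly from the unit sphere of $\mathrm{span}\{\xi_i:i\in\pi_j\}$ and set
$$\xi_j=\sqrt{\rho_j}\,u_j^*+\sqrt{1-\rho_j}\,\zeta_j .$$
The data are $n$ independent observations of $x_j=\sigma_j\xi_j$, where the units $\sigma_j>0$ are arbitrary.

Thus $\rho_j$ is the uncentered $R^2$ of node $j$. For instance, all strengths may be uniform on $(0,1)$. Uniform directions are the only choice invariant under all isometries of the space spanned by the parents. They occur in Zellner's $g$-prior and in the onion methods for sampling correlation matrices (Lewandowski, Kurowicka and Joe 2009; Andrews and Kummerfeld 2024).

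The letter $C$ denotes constants that depend only on $A$, and $\|\cdot\|$ is the Euclidean or operator norm. We use standard facts on nets, Gaussian concentration and sample covariances (Vershynin 2018).

## 3 The Renormalized Normalized Maximum Likelihood Scoring Metric

Let $y_0,\dots,y_m\in\mathbb R^n$ be the data columns scaled to unit length. Let $r_j^H$ be the squared length of the projection of $y_j$ on the columns in $\pi_j^H$, and put $z_j^H=\ln\frac{r_j^H}{1-r_j^H}$. The metric of Alipourfard and Gao, before their use of Stirling's formula, is
$$L(H)=\sum_j\Big[\frac n2\ln\hat\tau_j^H-\ln\Gamma\Big(\frac{k_j^H}2\Big)-\ln\Gamma\Big(\frac{n-k_j^H}2\Big)+\frac{k_j^H}2z_j^H\Big],$$
where $\hat\tau_j^H$ is the residual variance. Smaller values are better. By the invariants of Section 2,
$$L(H)-L(G)=\tfrac12\sum_j\big(k_j^Hz_j^H-k_jz_j\big)\qquad(H\sim G).\tag{1}$$

A *spherical law on $H$* is a law of $y=(y_1,\dots,y_m)$ generated as follows. Draw the $z_j^H$ independently with densities $h_j$. Then, in a topological order of $H$, put
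$$y_j=\sqrt{r_j^H}\,u_j+\sqrt{1-r_j^H}\,u_j^\perp .$$
Here $u_j$ and $u_j^\perp$ are independent uniform unit vectors in the span of the parent columns and in its orthogonal complement.

If $y_j$ were uniform on the whole sphere, it would have this form with $r_j^H\sim\mathrm{Beta}(\frac k2,\frac{n-k}2)$, where $k=k_j^H$. The density of $z_j^H$ would then be
$$b_k(z)=r^{k/2}(1-r)^{(n-k)/2}\big/\mathrm B\big(\tfrac k2,\tfrac{n-k}2\big).$$
A spherical law therefore has density $\prod_jh_j(z_j^H)/b_{k_j^H}(z_j^H)$ with respect to the product of uniform measures.

On the other hand, $L(H)=\sum_j\ln b_{k_j^H}(z_j^H)$ up to a term that does not depend on $H$. For spherical laws $P$ on $G$ and $Q$ on $H$, with densities $h_j$ and $h_j'$, we obtain
$$\frac{dP}{dQ}=e^{L(H)-L(G)}\prod_j\frac{h_j(z_j)}{h'_j(z_j^H)}.\tag{2}$$
This identity expresses the observation of Alipourfard and Gao that the local normalizing integral does not depend on the values of the parents. For the related link between description length and $g$-priors in regression, see Hansen and Yu (2001).

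## 4 Reversed Arcs and Cliques

### 4.1 Conflicts caused by reversed arcs

Call an edge *loose* if it belongs to no v-structure. Equivalent DAGs have the same loose edges, and every arc reversed between them is loose. In any member of the class, the tails of the loose arcs into a node form a clique.

Let $\Lambda(c)$ be this clique for the node $c$ in $G$. The *depth* of a loose arc $a\to c$ is one plus the number of nodes of $\Lambda(c)$ after $a$.

**Lemma 1.** *Let $H\sim G$ reverse $a\to c$. If $a\to b\to c$ in $G$, then $ab$ and $bc$ are loose.*

**Proof.** Suppose $b\to c\leftarrow b'$ is a v-structure. Since $ac$ is loose, $a$ is adjacent to $b'$. In $H$ we have $c\to a$, so acyclicity forces $b\to a\leftarrow b'$. This v-structure is absent from $G$, a contradiction.

Suppose $a\to b\leftarrow a'$ is a v-structure. In $H$ we have $c\to a\to b$, hence $c\to b$. Since $bc$ is loose, $c$ is adjacent to $a'$. Acyclicity of $G$ gives $a'\to c$. Then $a\to c\leftarrow a'$ is a v-structure, although $ac$ is loose. ∎

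Fix a set $U$ of nodes and integer labels $\theta=(\theta_j)$. A loose arc $a\to c$ of depth $\ell$ is *supported* if $a,c\in U$ and at least $\ell/4$ nodes $b\in\Lambda(c)\cap U$ after $a$ satisfy $|\theta_b-\theta_c|\ge2$. Let $\Delta(U,\theta)$ be the number of unsupported loose arcs.

A *conflict in $H$* is a pair of loose edges inside $U$ that have the same head in $H$, and whose heads in $G$ have labels differing by at least $2$.

**Lemma 2.** *If $H\sim G$ and $\mathrm{SHD}(G,H)=t$, then $H$ has at least $(t-\Delta(U,\theta))/51$ conflicts, no two of which share an edge.*

**Proof.** Consider triangles $a\to b\to c$, $a\to c$ of loose arcs of $G$ inside $U$, such that $H$ reverses $a\to c$ and $|\theta_b-\theta_c|\ge2$. The sink of such a triangle in $H$ is $a$ or $b$. In either case, the two edges entering the sink have heads $b$ and $c$ in $G$, so they form a conflict.

Take a maximal edge-disjoint family of $N$ such triangles, and let $X$ be its set of $3N$ arcs, directed as in $G$. Let $a\to c$ be reversed and supported, with depth $\ell$. By Lemma 1 it lies in at least $\ell/4$ such triangles, and each of them meets $X$. So one of three cases holds.

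1. The arc $a\to c$ is in $X$.
2. We have $\ell\le8\,\mathrm{indeg}_X(c)$. Loose arcs into $c$ have distinct depths, so this case covers at most $8|X|$ arcs in all.
3. We have $\ell\le8\,\mathrm{outdeg}_X(a)$. The heads $c_1,c_2,\dots$ of the reversed arcs leaving $a$, listed in order, form a clique. By Lemma 1, $c_p\in\Lambda(c_q)$ for $p<q$, so $a\to c_q$ has depth at least $q$. This case also covers at most $8|X|$ arcs.

Hence $t-\Delta(U,\theta)\le17|X|=51N$. ∎

From now on $\delta=1/(32A)$.

**Lemma 3.** *Let $\lambda_1,\dots,\lambda_m$ be independent with densities at most $A$. Let $U$ and $\theta$ be random, and suppose that $b,c\in U$ and $|\lambda_b-\lambda_c|\ge4\delta$ imply $|\theta_b-\theta_c|\ge2$. Then*
$$\mathbb E\,\Delta(U,\theta)\le Cm+\sum_c\Big[k_c\Pr(c\notin U)+5\sum_{b\in\Lambda(c)}\Pr(b\notin U)\Big].$$

**Proof.** Given $\lambda_c$, the events $|\lambda_b-\lambda_c|\ge4\delta$ are independent and have probability at least $3/4$. Take an arc into $c$ of depth $\ell$. By Hoeffding's inequality, the probability that fewer than $\ell/2$ of the $\ell-1$ later nodes of $\Lambda(c)$ satisfy this condition is at most $Ce^{-\ell/C}$. These probabilities sum to at most $C$ for each $c$.

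Any other unsupported arc $a\to c$ has $c\notin U$, or $a\notin U$, or depth less than $4|\Lambda(c)\setminus U|$. ∎

### 4.2 Gram matrices of cliques

For a clique $S$, let $\mathsf G_S^*$ and $\mathsf G_S$ be the Gram matrices of $(\xi_a)_{a\in S}$ and $(y_a)_{a\in S}$. Put $k(S)=\min_{a\in S}k_a$. Note that the $p$th node $a$ of any clique has $k_a\ge p$.

**Lemma 4.** *There is an absolute constant $K$ with the following property. In an isotropic network there is a random set $U^*$, with $\Pr(b\notin U^*)\le k_be^{-2\sqrt{k_b}}$, such that every clique $S\subseteq U^*$ satisfies*
$$\|\mathsf G_S^*\|\le\tfrac K3\big(1+|S|/k(S)\big).$$

**Proof.** The *scale* of a node $a$ is $\lfloor\log_2k_a\rfloor$. Let $S$ be a clique of size $s$ with last node $b$, and write $k=k_b$. Let $N_S$ have entries $\langle\xi_a,\xi_c\rangle$ when $a$ is before $c$ and $c$ has the scale of $b$, and zeros elsewhere.

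For unit vectors $p,q$,
$$p^\top N_Sq=\sum_cq_c\langle w_c,\xi_c\rangle,\qquad w_c=\sum_{a\text{ before }c}p_a\xi_a,$$
where $c$ runs over the nodes of $S$ with the scale of $b$. Given the earlier mechanisms, $\langle w_c,\xi_c\rangle=\sqrt{\rho_c}\langle w_c,u_c^*\rangle$ is centered and sub-Gaussian with variance proxy $\|w_c\|^2/k_c$.

If $\|\mathsf G_S^*\|\le g$, the proxies of the terms in the sum total at most $2g/k$. The exponential supermartingale bound gives
$$\Pr\Big(p^\top N_Sq>6(s/k)^{1/4}\sqrt g,\ \ \|\mathsf G_S^*\|\le g\Big)\le e^{-9\sqrt{sk}}.$$

Take a union over $g\in\{1,\dots,s\}$, over $1/4$-nets for $p$ and $q$, and over the cliques of size $s$ ending at $b$. There are at most $s\,81^s\binom ks\le e^{7\sqrt{sk}}$ choices. Now sum over $s\le k$. Except with probability $ke^{-2\sqrt k}$, all cliques ending at $b$ satisfy
$$\|N_S\|\le17\,(|S|/k_b)^{1/4}\|\mathsf G_S^*\|^{1/2}.$$
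Let $U^*$ consist of the nodes $b$ for which this holds.

For a clique $S\subseteq U^*$, split the strictly upper triangular part of $\mathsf G_S^*$ by the scale of the column. Each piece is $N_{S'}$ for an initial segment $S'$ of $S$. Summing a geometric series over the scales gives
$$\|\mathsf G_S^*\|\le1+C_1\big(|S|/k(S)\big)^{1/4}\|\mathsf G_S^*\|^{1/2}$$
with an absolute constant $C_1$. The claim follows. ∎

Call a set $U$ *spread* if $\|\mathsf G_S\|\le K(1+|S|/k(S))$ for every clique $S\subseteq U$. This is a property of the data. For an edge $e=ab$, put $R_e=\langle y_a,y_b\rangle$.

We use the spherical Brascamp–Lieb inequality of Barthe, Cordero-Erausquin and Maurey (2006); see also Barthe et al. (2011, Section 3.1). Let $u$ be uniform on the unit sphere, and let $y_a$ be unit vectors whose Gram matrix has norm at most $K'$. Then, for nonnegative functions $g_a$,
$$\mathbb E\prod_ag_a(\langle y_a,u\rangle)\le\prod_a\big(\mathbb E\,g_a(\langle y_a,u\rangle)^{2K'}\big)^{1/(2K')}.\tag{3}$$

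**Lemma 5.** *Let $Q$ be a spherical law on $H\sim G$, conditioned on $z^H$. Fix a set $U$, a set $F$ of loose edges inside $U$, and functions $f_e$ whose ranges lie in intervals of length one. For $0<\alpha<1$,*
$$Q\Big(\Big|\sum_{e\in F}\big(f_e(R_e)-\mathbb E_Qf_e(R_e)\big)\Big|\ge\alpha|F|,\ \ U\text{ spread}\Big)\le2e^{-\alpha^3|F|/(12K)}.$$

**Proof.** The tails of the edges of $F$ entering $j$ in $H$ form a clique $S_j$. Discard the edges from its first $\lfloor\alpha|S_j|/2\rfloor$ nodes. Over all $j$, this changes the sum by at most $\alpha|F|/2$.

The remaining clique $S_j'$ has $k(S_j')\ge\alpha|S_j|/2$. So if $U$ is spread, the event $\|\mathsf G_{S_j'}\|\le K'$ holds with $K'=3K/\alpha$. This event is determined by the columns preceding $j$ in $H$.

Given those columns, $R_{aj}=\sqrt{r_j^H}\langle y_a,u_j\rangle$ has a law that does not depend on them. Let $Z_j$ be the remaining centered sum at $j$. On the event above, (3) and Hoeffding's lemma give
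$$\mathbb E[e^{\lambda Z_j}\mid\text{preceding columns}]\le e^{K'\lambda^2|S_j|/4}.$$
Multiply over $j$, keeping the indicators of these events, and apply Markov's inequality with $\lambda=\pm\alpha/K'$. ∎

## 5 Finite Sample Behavior

**Theorem 1.** *For every $A\ge1$ there are $c_0,C>0$ with the following property. Let $G$ be any DAG, and take $n\ge2\kappa$ observations from an isotropic network on $G$ with density bound $A$. There is a random variable $\Xi$ with*
$$\mathbb E\,\Xi\le C\Big(m+\frac{\kappa|E|}n\Big)$$
*such that every $H\sim G$ with $\mathrm{SHD}(G,H)>\Xi$ satisfies*
$$L(H)>L(G)+c_0\,\mathrm{SHD}(G,H).$$
*In particular, every RNML minimizer within the class reverses at most $\Xi$ arcs.*

**Proof.** The constant $c_0$ is chosen in Step 1. Let $\Xi$ be the largest $t$ for which some $H\sim G$ at distance $t$ has $L(H)\le L(G)+c_0t$. Define
$$\theta_j(y)=\big\lceil\delta^{-1}\ln(r_j/k_j)\big\rceil,\qquad\Delta^*=\min_{U\text{ spread}}\Delta(U,\theta(y)),\qquad Y=\Xi\cdot1\{\Xi\ge2\Delta^*\}.$$
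The empty set is spread, so $\Delta^*$ is well defined. All these quantities are functions of $y$, and $\Xi\le Y+2\Delta^*$.

We bound $Y$ under a spherical law, bound $\Delta^*$ under the true law, and then compare the two laws.

**Step 1: an exponential moment.** Let $P$ be a spherical law on $G$ with
$$h_j\le1,\qquad\mathbb E_Pe^{|z_j|/4}\le C.\tag{4}$$
We show that
$$\mathbb E_Pe^{c_0Y/8}\le e^{Cm}.\tag{5}$$

Fix $H\sim G$ at distance $t\ge1$. Let $Q$ be the spherical law on $H$ with all densities equal to $e^{-|z|}/2$.

*Change of measure.* Put $t_j=|\pi_j\setminus\pi_j^H|$, so that $\sum_jt_j=t$. Let $B_j$ be the squared length of the projection of $u_j$ on the columns in $\pi_j\cap\pi_j^H$. Then $r_j^H\ge r_jB_j$.

Under $P$, the $B_j$ are independent of each other and of $z$. Their laws are $\mathrm{Beta}(\frac{k_j-t_j}2,\frac{t_j}2)$, with $B_j=1$ if $t_j=0$. The constant is a common parent, so $k_j-t_j\ge1$ and
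$$\mathbb E B_j^{-1/4}=\frac{\mathbb E(\chi^2_{k_j-t_j})^{-1/4}}{\mathbb E(\chi^2_{k_j})^{-1/4}}\le C(1+t_j)^{1/4}.$$
Put $J=\sum_j(|z_j|-\ln B_j)$. By Markov's inequality and concavity of the logarithm,
$$P(J>c_0t)\le\big(C(1+t/m)\big)^me^{-c_0t/4}.\tag{6}$$

We always have $|z|\le-\ln r-\ln(1-r)\le|z|+\ln4$. Also, $\prod_j(1-r_j)$ is constant on the class. Hence $\sum_j|z_j^H|\le J+m\ln4$. By (2),
$$\frac{dP}{dQ}\le8^me^{2c_0t}\quad\text{on}\quad\mathcal E_H=\{L(H)\le L(G)+c_0t,\ J\le c_0t\}.\tag{7}$$

*A test.* Fix also $U$ and $\theta$ with $\Delta(U,\theta)\le t/2$. Lemma 2 gives $N\ge t/102$ disjoint conflicts. Write each as $(e,e')$, where the head $c$ of $e$ in $G$ has the larger label. Put $\beta=e^{-\delta}-e^{-2\delta}$ and $\gamma=\beta^2/4$, and define
$$f_{(e,e')}(x)=\min\{1,\ \tfrac12\beta e^{-\delta\theta_c}x^2\},\qquad T=\sum_{(e,e')}\big(f_{(e,e')}(R_e)-f_{(e,e')}(R_{e'})\big).$$

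Under $Q$, given $z^H$, the variables $R_e$ and $R_{e'}$ have the same law, because the edges share a head in $H$. So $T$ has conditional mean zero.

Under $P$, given $z$, an edge with head $j$ has $\mathbb ER^2=r_j/k_j$ and $\mathbb ER^4\le3(r_j/k_j)^2$. Suppose $\theta(y)=\theta$. Since $w-w^2/4\le\min(1,w)\le w$, each term of $T$ has conditional mean at least
$$\tfrac12\beta e^{-\delta}-\tfrac3{16}\beta^2-\tfrac12\beta e^{-2\delta}\ge\gamma.$$

Apply Lemma 5 to both laws, with $\alpha=\gamma/4$ and $|F|=2N$. For some $c_1\in(0,1)$ depending only on $A$,
$$P\big(T<\gamma N/2,\ \theta(y)=\theta,\ U\text{ spread}\big)\le2e^{-c_1t},$$
$$Q\big(T\ge\gamma N/2,\ U\text{ spread}\big)\le2e^{-c_1t}.$$
Set $c_0=c_1/4$. Together with (7), these bounds give
$$P\big(\mathcal E_H,\ \theta(y)=\theta,\ U\text{ spread}\big)\le4\cdot8^me^{-2c_0t}.\tag{8}$$

*Counting.* An $\ell_1$ ball of radius $R$ about a point of $\mathbb Z^m$ contains at most $(2e(1+R/m))^m$ integer points.

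An acyclic orientation is determined by its in-degrees. Indeed, the arcs on which two orientations with equal in-degrees differ form a balanced subgraph, which contains a directed cycle unless it is empty. Since $\sum_j|k_j^H-k_j|\le2t$, there are at most $(C(1+t/m))^m$ choices of $H$.

On $\mathcal E_H$ we have $\sum_j|\ln r_j|\le t+m\ln2$. So there are at most $(C(1+t/m))^m$ choices of $\theta$. There are $2^m$ choices of $U$. From (6) and (8),
$$P(Y=t)\le\big(C(1+t/m)\big)^{2m}e^{-c_0t/4}.$$
Since $2m\ln(1+t/m)\le c_0t/16+Cm$, summing over $t$ proves (5).

**Step 2: few arcs are unsupported.** We now work under the true law. The space spanned by $\xi_b$ and its parents has an orthonormal basis consisting of $1$ and $k_b$ independent standard normal variables. Let $\eta_b$ be the distance, in operator norm, from the sample second-moment matrix of this basis to the identity. Then $\eta_b$ is independent of the mechanisms, and $\mathbb E\eta_b^2\le Ck_b/n$.

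Put $U=\{b\in U^*:\eta_b\le\delta\sqrt{\rho_b}/16\}$. Since $\rho_b$ has density at most $A$,
$$\Pr(b\notin U)\le k_be^{-2\sqrt{k_b}}+C\kappa/n.$$

A clique $S\subseteq U$ lies in the family of its last node $b$, and $\eta_b\le1/2$. Hence $\|\mathsf G_S\|\le3\|\mathsf G_S^*\|$, and $U$ is spread by Lemma 4.

Within the span of that family, sample and population cosines differ by at most $4\eta_b$. Thus $|\sqrt{r_b}-\sqrt{\rho_b}|\le4\eta_b$, which gives $|\ln r_b-\ln\rho_b|\le\delta$ for $b\in U$.

Lemma 3 therefore applies with $\lambda_j=\ln(\rho_j/k_j)$. The $p$th node $b$ of $\Lambda(c)$ has $k_b\ge p$, so the terms $k_be^{-2\sqrt{k_b}}$ have a bounded sum over $\Lambda(c)$. We obtain
$$\mathbb E\Delta^*\le C(m+\kappa|E|/n).\tag{9}$$

**Step 3: the true law is close to a spherical law.** Condition on the mechanisms and data of the nodes before $j$, and write $k=k_j$. Let $Z$ be the $n\times k$ sample matrix of an orthonormal basis of the parents' span, whose first element is $1$. Put $D=Z^\top Z/n$.

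The column $y_j$ is the normalization of $\sqrt n\,v+\zeta$, where $\zeta\sim N(0,I_n)$ and $v$ lies in the column space of $Z$. In suitable orthonormal coordinates,
$$v=\sqrt s\,D^{1/2}w,\qquad s=\frac{\rho_j}{1-\rho_j},\qquad w\text{ uniform on }S^{k-1}.$$

Define $P$ by replacing $v$ with $v'=\sqrt{s'/k}\,g$, where $g\sim N(0,I_k)$ and $s'>0$ has density $(1+s')^{-2}$. This is a spherical law on $G$, under which
$$z_j=\ln(s'+k/n)+\ln(\chi_k^2/k)-\ln(\chi^2_{n-k}/n)$$
with independent summands. The first summand has density at most $1$. Since $n\ge2k$, both conditions in (4) hold.

The direction of $v$ is distributed as that of $N(0,D)$. Given the direction, $\ln\|v\|^2$ has density at most $A$. The direction of $v'$ is uniform. Independently of it, $\ln\|v'\|^2=\ln s'+\ln(\chi_k^2/k)$ has density at least $e^{-|x|}/C$ at $x$. By the chain rule and data processing,
$$\mathrm{KL}(v\,\|\,v')\le\tfrac12(\operatorname{tr}D-k-\ln\det D)+C+\mathbb E|\ln s|+\mathbb E_w|\ln w^\top Dw|.$$

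We average each term over the earlier data.

- We have $\mathbb E\operatorname{tr}D=k$, and $\det D$ is distributed as a product of independent variables $\chi^2_{n-i}/n$, $1\le i<k$. So the first term has mean at most $Ck^2/n$.
- The density of $\ln s$ is at most $Ae^{-|x|}$, so $\mathbb E|\ln s|\le C$.
- Given $w$, the variable $w^\top Dw$ is an average of $n$ copies of $(\cos\vartheta+g_1\sin\vartheta)^2$, with $g_1$ standard normal. Its mean is $1$. By concavity, the mean of its logarithm is at least $-C$. So the last term has mean at most $C$.

Apply data processing to the map from $v$ to $y_j$. Then use convexity and the chain rule over the nodes. The true law $P_{\rm true}$ of $y$ satisfies
$$\mathrm{KL}(P_{\rm true}\|P)\le C\sum_j(1+k_j^2/n)\le C(m+\kappa|E|/n).\tag{10}$$

Finally, the variational formula for relative entropy gives
$$\tfrac{c_0}8\,\mathbb EY\le\mathrm{KL}(P_{\rm true}\|P)+\ln\mathbb E_Pe^{c_0Y/8}.$$
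The theorem follows from (5), (9), (10) and $\Xi\le Y+2\Delta^*$. ∎

## 6 Asymptotic Behavior

Let $\hat G_n$ minimize RNML over all DAGs on the $m$ nodes.

**Corollary 1.** *For an isotropic network with density bound $A$ on any DAG $G$,*
$$\limsup_{n\to\infty}\ \mathbb E\,\mathrm{SHD}(G,\hat G_n)\le Cm.$$

**Proof.** After rescaling to unit noise variances, the regression coefficients have a joint density. So, almost surely, all means are nonzero and the distribution is faithful to $G$ (Spirtes, Glymour and Scheines 2000).

Fix such a distribution. Every $z_j^H$ converges to a finite limit. By Stirling's formula, up to a term common to all graphs,
$$L(H)=\sum_j\Big(\frac n2\ln\hat\tau_j^H+\frac{k_j^H}2\ln n\Big)+O_P(1).$$
A graph whose model omits the distribution loses a term of order $n$. Any other graph not equivalent to $G$ has more arcs than $G$, and gains only $O_P(1)$ in log-likelihood.

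Thus $\Pr(\hat G_n\sim G)\to1$. Since SHD is bounded, Theorem 1 gives the claim. ∎

We next show that the order $m$ is optimal, and that some assumption on the strengths is needed.

**Theorem 2.** *Let the skeleton be a disjoint union of cliques of size $\kappa\ge2$, and let $G$ be a uniformly random acyclic orientation of it. Consider any estimator that is given the skeleton and the exact distribution of $(\xi_j)$.*

*(a) If the strengths are uniform on $(0,1)$, its expected SHD is at least $c_2m$, where $c_2>0$ is absolute.*

*(b) If $\rho_j\sim\mathrm{Beta}(\frac{k_j}2,\frac{\nu-k_j}2)$ independently, for an integer $\nu>\kappa$, its expected SHD is at least $|E|/2$.*

**Proof.** The distribution is determined by the Gram matrices of the cliques, each taken together with the constant. These are independent, so it suffices to treat one clique. Its Gram matrix has the same law as that of $y$ under the spherical law with $n=\kappa+1$ and $r_j\sim\rho_j$.

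(a) Let $a,b$ be consecutive nodes, let $k=k_a$, and let $H$ exchange them. Then $r_b^H=Br_b$, where $B\sim\mathrm{Beta}(\frac k2,\frac12)$ is independent of the strengths. Moreover,
$$(1-r_a^H)(1-r_b^H)=(1-r_a)(1-r_b).$$

The event that $r_a,r_b\in[\frac13,\frac23]$ and $1-B\le\frac1{2k}$ has probability bounded below uniformly in $k$. On it, $z_a$ and $z_b$ are bounded, and both $z_a^H-z_a$ and $z_b^H-z_b$ are $O(1/k)$. By (1) and (2), the likelihood ratio between the laws for $G$ and $H$ is bounded above and below on this event.

The total variation distance between the two laws is therefore bounded away from one. Pair the orderings by this exchange. Any estimator then errs on the edge at these two positions with probability bounded below. Sum over the $\kappa-1$ consecutive pairs and over the cliques.

(b) The Gram matrix is now that of one fixed unit vector and $\kappa$ independent uniform unit vectors in $\mathbb R^\nu$. Its law does not depend on the ordering. ∎

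Part (b) is the familiar symmetry of the Wishart distribution (Geiger and Heckerman 2002; Lewandowski, Kurowicka and Joe 2009). It agrees with Theorem 1, because these Beta densities are not bounded uniformly in $\kappa$.

In the setting of part (a), consider a score equivalent metric that is given the class and breaks ties at random. It reverses $m(\kappa-1)/4$ arcs on average, at every sample size. This applies to AIC, BIC, BGe and the three-part code of Alipourfard and Gao. Once $n\ge\kappa^2$, RNML reverses $\Theta(m)$ arcs on average, uniformly in $\kappa$.

## 7 Performance for Independent Weights

Isotropic coefficients are adapted to the second moments of the parents, and so is RNML. We now consider weights drawn without reference to those moments. Let
$$x_j=\mu_j+\sum_{i\to j}W_{ji}(x_i-\mu_i)+\zeta_j,$$
observed in arbitrary units.

Regard $\mu_j$ as the weight of an additional edge $0\to j$, and collect all weights in a vector $\omega=(W,\mu)$. For an edge $e$ with head $j$, let
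$$\omega_e=\sqrt{v_e}\,\varphi(g_e),\qquad v_e=\varepsilon a_j/d.$$
We assume the following.

- The $g_e$ are standard normal, each $a_j\in[1/A,1]$ has density at most $A$, and all these variables are independent.
- The function $\varphi$ is odd and $A$-Lipschitz, and $\varphi(g_e)$ has variance one and density at most $A$.

Gaussian and centered uniform weights are included.

**Theorem 3.** *There is $\varepsilon_0(A)>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and $d\ge\max(2,\ln m)$. Let $G$ be any DAG in which every node has at most $d$ neighbors. In the model above,*
$$\limsup_{n\to\infty}\ \mathbb E\,\mathrm{SHD}(G,\hat G_n)\le C_\varepsilon\,m\sqrt d\,\ln^{3/2}d,$$
*where $C_\varepsilon$ depends only on $A$ and $\varepsilon$.*

If $G$ has order $md$ arcs, the fraction of errors thus tends to zero as $d$ grows, with $\varepsilon$ fixed.

**Proof.** As in Corollary 1, $\Pr(\hat G_n\sim G)\to1$. Within the class the SHD is at most $md$, so we may assume that $d$ is large in terms of $A$ and $\varepsilon$. Constants in $O(\cdot)$ depend only on $A$. We condition on $(a_j)$ until the last step.

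**Step 1: truncation.** Let $\mathcal K$ be the convex set of $\omega$ for which $\|W\|\le C_2\sqrt\varepsilon$, and the restriction of $\mu$ to each node and its neighbors has norm at most $C_2\sqrt\varepsilon$.

Bandeira and van Handel (2016) show that, for an $m\times m$ matrix $(b_{ij}g_{ij})$, the expected norm is at most a constant times
$$\max_i\|b_{i\cdot}\|+\max_j\|b_{\cdot j}\|+\max_{i,j}|b_{ij}|\sqrt{\ln m}.$$
By symmetry and the contraction principle, $\mathbb E\|W\|\le C\sqrt\varepsilon$. For $C_2=C_2(A)$ large enough, Gaussian concentration and $d\ge\ln m$ give $\Pr(\omega\notin\mathcal K)\le e^{-d}$.

Let $\tilde\omega$ be the Euclidean projection of $\omega$ on $\mathcal K$. It is an $O(\sqrt{\varepsilon/d})$-Lipschitz function of $(g_e)$. In Steps 2 to 4, all population quantities are evaluated at $\tilde\omega$.

**Step 2: mean increments.** Let $\Sigma$ be the second-moment matrix of $(x_0,\dots,x_m)$. Let $\Sigma_{ij\cdot B}$ denote its Schur complements, and put $\tau_j(B)=\Sigma_{jj\cdot B}$. For a set $B$ of neighbors of $j$, with $0$ counted as a neighbor, define
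$$s_j(B)=\frac{\Sigma_{jj}}{\tau_j(B)}-1,\qquad\bar s_j(B)=\mathbb Es_j(B),\qquad v_j(B)=\sum_{i\in B}v_{ij}.$$

The covariance matrix is $\Psi=(I-W)^{-1}(I-W)^{-\top}$. So on $\mathcal K$, the block of $\Sigma$ on $j$ and its neighbors is $I+O(\sqrt\varepsilon)$ in operator norm. For a neighbor $i\notin B$,
$$s_j(B\cup i)-s_j(B)=\frac{\Sigma_{jj}\,\Sigma_{ij\cdot B}^2}{\tau_i(B)\tau_j(B)\tau_j(B\cup i)}=(1+O(\sqrt\varepsilon))\,\Sigma_{ij\cdot B}^2.$$

Let $q_i,q_j$ be the coefficient vectors of the residuals of $x_i,x_j$ given $B$. They are within $O(\sqrt\varepsilon)$ of the corresponding coordinate vectors. Differentiating in a direction $\dot\omega$ gives
$$\dot\Sigma_{ij\cdot B}=q_i^\top\dot\Sigma\,q_j=\dot\omega_{ij}+O(\sqrt\varepsilon)\|\dot\omega\|.$$
So $\Sigma_{ij\cdot B}-\omega_{ij}$ is $O(\sqrt\varepsilon)$-Lipschitz on $\mathcal K$.

This function is odd under a sign change of all weights at $j$. That sign change preserves the law of $\omega$ and commutes with the projection. The function therefore has mean zero at $\tilde\omega$, and by the Gaussian Poincaré inequality its variance is $O(\varepsilon v_{ij})$.

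Also, $\mathbb E\tilde\omega_{ij}^2=v_{ij}+O(\varepsilon e^{-d/2})$. Hence
$$\bar s_j(B\cup i)-\bar s_j(B)=(1+O(\sqrt\varepsilon))\,v_{ij}.\tag{11}$$

**Step 3: the mean score.** By (11), the ratio $\bar s_j(B)/v_j(B)$ is $1+O(\sqrt\varepsilon)$. Adding one element to a nonempty $B$ changes it by $O(\sqrt\varepsilon/|B|)$. So $|B|\ln(\bar s_j(B)/v_j(B))$ changes by $O(\sqrt\varepsilon)$.

Let $H\sim G$ be at distance $t$. Passing from each $\pi_j$ to $\pi_j^H$ through their intersection takes $2t$ such changes in total.

Put $\theta_j=\lceil\delta^{-1}\ln a_j\rceil$, let $U$ contain all nodes, and write $\Delta=\Delta(U,\theta)$. In a conflict, the ratio of the two values $v_e$ is at least $e^\delta$. Given $N$ disjoint conflicts, replace both values in each by their mean, and apply the inequality of arithmetic and geometric means at each node. This gives
$$\sum_jk_j^H\ln\frac{v_j(\pi_j^H)}{k_j^H}\ge\sum_e\ln v_e+2N\ln\cosh(\delta/2).$$
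For $H=G$ the left side equals $\sum_e\ln v_e$. The sum $\sum_jk_j\ln k_j$ is constant on the class. By Lemma 2, if $\varepsilon_0$ is small enough to absorb the $O(\sqrt\varepsilon\,t)$ error,
$$\sum_jk_j^H\ln\bar s_j(\pi_j^H)-\sum_jk_j\ln\bar s_j(\pi_j)\ge t/C-C\Delta.\tag{12}$$

**Step 4: fluctuations.** For $H\sim G$, let $S^H=(s_j(\pi_j^H))_j$. Let the rows of a matrix $M$ be the coefficient vectors of the residuals of $H$, on the centered variables. These residuals are independent, so $M\Psi M^\top$ is diagonal and $\|M\|\le C$.

The derivatives of the residual variances are the diagonal entries of $M\dot\Psi M^\top$. This matrix has Frobenius norm at most $C\|\dot\omega\|$. Hence $S^H$ is $C$-Lipschitz on $\mathcal K$.

By the Poincaré inequality, $\mathbb E\|S^H-\mathbb ES^H\|^2\le Cm/d$. The class has at most $(d+1)^m$ members, so Gaussian concentration gives
$$\mathbb E\max_{H\sim G}\|S^H-\mathbb ES^H\|^2\le Cm\ln d\,/\,d.\tag{13}$$

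Define
$$\Phi=\max_{H\sim G}\sum_jk_j^H\Big|\ln\frac{s_j(\pi_j^H)}{\bar s_j(\pi_j^H)}\Big|.$$
For positive $s$ and $\bar s$ we have
$$|\ln(s/\bar s)|\le\frac{2|s-\bar s|}{\bar s}\big(1+\ln^+(\bar s/s)\big).$$
Here $\bar s\le1$ and $k_j^H/\bar s\le C_\varepsilon d$, by (11). When $\omega\in\mathcal K$, we also have $s\ge\mu_j^2/2$, because the constant is a parent.

The assumptions on $\varphi$ give $\mathbb E(1+|\ln\mu_j^2|)^2\le C_\varepsilon\ln^2d$. By (13) and the Cauchy–Schwarz inequality,
$$\mathbb E[\Phi\,1\{\omega\in\mathcal K\}]\le C_\varepsilon\,d\sqrt{\frac{m\ln d}d}\,\sqrt m\,\ln d=C_\varepsilon\,m\sqrt d\,\ln^{3/2}d.$$

**Step 5: conclusion.** As $n\to\infty$, each $z_j^H$ converges to $\ln s_j(\pi_j^H)$, evaluated at $\omega$. Suppose $\omega\in\mathcal K$. By (1) and (12), with probability tending to one,
$$\mathrm{SHD}(G,\hat G_n)\le C(1+\Delta+\Phi).$$
Lemma 3 with $\lambda_j=\ln a_j$ gives $\mathbb E\Delta\le Cm$. The event $\omega\notin\mathcal K$ contributes at most $mde^{-d}$. ∎

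## 8 Conclusion

RNML differs from the score equivalent metrics through the term $\frac12\sum_jk_jz_j$, and this term carries causal information. For isotropic networks with independent strengths of bounded density, it orients all but a bounded number of arcs per node on average, on every graph and in any units, once the sample is large enough. No method improves this order in the worst case. A weaker guarantee holds for independent weights of small total strength.

The guarantees average over random mechanisms, as they must, because a fixed Gaussian distribution is compatible with its whole equivalence class. The constants are not optimized, and the bounds are informative only for large average degree. The finite sample bound takes the class as given, and we have not addressed the cost of minimizing the metric. Neither model covers the positive weights simulated by Alipourfard and Gao.
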